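\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Joint secrecy capacity of the $K$-Transmitter Erasure Multiple Access Channel with a Sufficiently Noisy Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the joint secrecy capacity region of a class of $K$-transmitter discrete memoryless multiple access channels. The legitimate receiver is less noisy than one that obtains the symbol of transmitter $j$ with probability $\tau_j>0$, the erasures being independent of the inputs. The eavesdropper's channel is arbitrary, except that its contraction coefficient in the $j$-th input is at most $\tau_j^2/(1+\tau_j)$ for each $j$. We prove that the achievable region of Chen, Koyluoglu and Vinck is then the capacity region, for every $K$ and all finite alphabets. No degradedness is assumed. The quadratic threshold has the optimal order: for $\tau\le 1/2$ and any threshold above $2\tau^2/(1+\tau^2)$, we give a two-transmitter channel with $\tau_1=\tau_2=\tau$ on which strictly larger rates are achievable. The erasure structure is also needed: on $K\ge3$ identical parallel binary-input symmetric links with positive capacity and positive transition probabilities, larger rates are achievable against suitable, arbitrarily noisy eavesdroppers. The main tool is a bound on the benefit that memory brings to a jammer.
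\end{abstract}

\section{Introduction}
In the absence of secrecy constraints, the capacity region of the multiple access channel (MAC) has been known since Ahlswede \cite{Ahlswede} and Liao \cite{Liao}. For a single transmitter facing an eavesdropper, the secrecy capacity was found by Wyner \cite{Wyner} and by Csisz\'ar and K\"orner \cite{CK}.

The combination of the two models is less well understood. Tekin and Yener \cite{TY} found the secrecy sum capacity of a degraded Gaussian MAC. For two transmitters, inner and outer bounds were given in \cite{EU} for a weak eavesdropper and in \cite{Dai} for a degraded one, and strong secrecy was achieved in \cite{YA,WB,NY}. For $K$ transmitters, Chen, Koyluoglu and Vinck \cite{CKV} established a joint secrecy achievable region. Hayashi and Chen \cite{HC} strengthened it to strong secrecy, and Xu, Wong and Caire \cite{XWC} added open messages and further strategies for transmitters of zero secrecy rate. As noted in \cite{XWC}, matching converses are generally open. The difficulty lies in the rate constraint for a proper subset of the transmitters. The remaining transmitters then act as a jammer, whose signal may have arbitrary memory and may be adapted to the codebooks it protects.

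In this paper, we turn the inner bound of \cite{CKV} into a capacity theorem for receivers of erasure type, under one explicit inequality per transmitter (Theorem~\ref{thm:main}). The inequality involves neither $K$ nor the alphabet sizes, and the legitimate receiver need not be less noisy than the eavesdropper. We then construct channels just outside these hypotheses on which rates beyond the region of \cite{CKV} are achievable. They show that our threshold is optimal up to a factor that tends to $2$ for small delivery probabilities (Theorem~\ref{thm:sharp}), and that erasures cannot be replaced by ordinary noise (Theorem~\ref{thm:iff}). We do not determine the best constant in the threshold, nor the capacity region of a general channel.

Section~\ref{sec:model} describes the model and the comparison of channels. Section~\ref{sec:bound} proves the mutual information bounds on which the converse of Section~\ref{sec:capacity} rests. Section~\ref{sec:larger} gives the two constructions, with some elementary calculations deferred to Appendix~\ref{app:binary}.

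\section{Preliminaries}\label{sec:model}
Let $\cK=[1:K]$. A discrete memoryless MAC (DM-MAC) $p(y,z|x_1,\dots,x_K)$ on finite alphabets delivers $Y$ to the legitimate receiver and $Z$ to the eavesdropper. For $\cJ\subseteq\cK$ we write $X_\cJ=(X_j)_{j\in\cJ}$ and $\cJ^c=\cK\setminus\cJ$. Time is indexed by $i$, and logarithms are natural.

The messages $M_j$ are independent and uniform on $[1:e^{nR_j}]$. Transmitter $j$ maps $M_j$ to $X_j^n$ using private randomness. A rate tuple is \emph{achievable under joint secrecy} if there are codes for which both the average probability of error in decoding $M_\cK$ from $Y^n$ and $\frac1n I(M_\cK;Z^n)$ tend to zero. The closure of the set of achievable tuples is denoted by $\cC$.

Let $\cR$ be the set of non-negative tuples such that
\begin{equation}\label{eq:CKV}
\sum_{j\in\cJ}R_j\le I(V_\cJ;Y|V_{\cJ^c},Q)-I(V_\cJ;Z|Q)
\end{equation}
for all $\cJ\subseteq\cK$, for some $p(q)\prod_j p(v_j|q)p(x_j|v_j)$. The main result of \cite[Theorem 7]{CKV} is that $\cR\subseteq\cC$.

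An \emph{$n$-letter input} is a law $P$ under which $X_1^n,\dots,X_K^n$ are independent; each sequence may have arbitrary memory. Its marginal at time $i$ is denoted by $P_i$. Put
\begin{equation*}
f_\cJ(P)=I(X_\cJ^n;Y^n|X_{\cJ^c}^n)-I(X_\cJ^n;Z^n).
\end{equation*}
Let $\cR_0\subseteq\cR$ be the region obtained with $V_j=X_j$. Its vectors of right-hand sides form the convex hull of the vectors $(f_\cJ(p))_{\cJ}$ over $1$-letter inputs $p$. Hence $\cR_0$ is compact, and by Carath\'eodory's theorem $2^K$ values of $Q$ suffice.

\begin{lemma}\label{lem:region}
\begin{enumerate}
\item If $f_\cJ(p)\ge0$ for all $\cJ$ and all $1$-letter inputs $p$, then $\cR=\cR_0$.
\item For an $n$-letter input $P$, let $r_j(P)=f_{[1:j]}(P)-f_{[1:j-1]}(P)$. If all $r_j(P)$ are non-negative, then $(r_j(P)/n)_{j\in\cK}\in\cC$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Replacing $V_{\cJ^c}$ by $X_{\cJ^c}$ in \eqref{eq:CKV} can only increase the right-hand side, which then equals
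\begin{align*}
&I(X_\cJ;Y|X_{\cJ^c},Q)-I(X_\cJ;Z|Q)\\
&\quad-\left[I(X_\cJ;Y|X_{\cJ^c},V_\cJ,Q)-I(X_\cJ;Z|V_\cJ,Q)\right].
\end{align*}
The bracket is an average of values of $f_\cJ$, which gives 1).

For 2), regard $n$ channel uses as one. The map $\cJ\mapsto f_\cJ(P)$ is submodular \cite[Lemma 10]{CKV}, so $r_j\le f_{\cJ\cap[1:j]}-f_{\cJ\cap[1:j-1]}$ for $j\in\cJ$. Summation gives $\sum_{j\in\cJ}r_j\le f_\cJ$, and \cite[Theorem 7]{CKV} applies.
\end{IEEEproof}

A channel $A\to O$ is \emph{less noisy} than $A\to O'$ if $I(U;O)\ge I(U;O')$ for every Markov chain $U\to A\to(O,O')$ \cite{KM}. It has \emph{contraction at most $\eta$} if always $I(U;O)\le\eta I(U;A)$. The \emph{$\theta$-erasure channel} outputs its input with probability $\theta$ and an erasure otherwise, so it satisfies $I(U;O)=\theta I(U;A)$. It is therefore less noisy than every channel of contraction at most $\theta$ \cite{PW}. The binary symmetric channel (BSC) with crossover probability $(1-\alpha)/2$ has contraction $\alpha^2$ \cite{AG}.

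\begin{definition}\label{def:receiver}
The legitimate receiver has \emph{delivery probabilities} $\tau_1,\dots,\tau_K\in(0,1]$ if there is a random set $\cE\subseteq\cK$, independent of the inputs and with $\Pr\{j\in\cE\}=\tau_j$, such that $X_\cK\to Y$ is less noisy than $X_\cK\to(\cE,X_\cE)$.
\end{definition}
Examples are parallel erasure links whose erasures are arbitrarily correlated across the links, and a receiver that captures one randomly chosen transmitter per slot. Any further noisy observation of the inputs may be added to $Y$.

\begin{definition}\label{def:eve}
The eavesdropper has \emph{contraction at most $\eta_j\in[0,1]$ in input $j$} if $X_j\to Z$ has contraction at most $\eta_j$ for every fixed value of the other inputs. It has \emph{activity $\sigma_j$ in input $j$} if some set $\mathcal{Z}_j$ of outputs has probability $\sigma_j$ under every input tuple, and $p(z|x_\cK)$ does not depend on $x_j$ for $z\notin\mathcal{Z}_j$.
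\end{definition}
For instance, an arbitrary channel followed by the $\sigma$-erasure channel has activity $\sigma$ in every input. Conditioning on whether $Z\in\mathcal{Z}_j$ shows that activity $\sigma_j$ implies contraction at most $\sigma_j$.

We measure the memory of a sequence by
\begin{equation*}
\Gamma(O^n)=\sum_{i=1}^nH(O_i)-H(O^n)=\sum_{i=1}^nI(O_i;O^{i-1}).
\end{equation*}
The next lemma is the known tensorization of the less noisy order (see \cite{PW}), together with a direct consequence.

\begin{lemma}\label{lem:tensor}
Suppose that $A_i\to O_i$ is less noisy than $A_i\to O_i'$ for each $i$. Then the product channel $A^n\to O^n$ is less noisy than the product channel $A^n\to O'^n$, and $\Gamma(O^n)\ge\Gamma(O'^n)$ for every law of $A^n$.
\end{lemma}
\begin{IEEEproof}
Replace the outputs one at a time. Given all the other outputs, $U\to A_i\to(O_i,O_i')$ is still a Markov chain, so no replacement increases the information about $U$. The single-letter comparison, followed by the comparison of the first $i-1$ coordinates, gives $I(O_i;O^{i-1})\ge I(O_i';O^{i-1})\ge I(O_i';O'^{i-1})$.
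\end{IEEEproof}

\section{Mutual information bounds}\label{sec:bound}
In this section, we show that the leakage saved by using inputs with memory is at most the information that this memory costs at the legitimate receiver. The first proof reveals a random subset of the input symbols and averages over its density. This device is borrowed from the pinning argument of Montanari \cite{Montanari}.

\begin{lemma}\label{lem:key}
Let $A^n$ and $B^n$ be independent sequences with arbitrary laws, and let $Z^n$ be the output of a memoryless channel $p(z|a,b)$. Let $T^n$ be the output of the $\tau$-erasure channel on $A^n$, where $0<\tau\le1$. Suppose that in the input $a$ the channel has either contraction at most $\eta$ with
\begin{equation}\label{eq:quad}
\eta(1-\eta)\le\tau(\tau-\eta),
\end{equation}
or activity $\sigma\le\tau$. Then
\begin{equation}\label{eq:key}
\sum_{i=1}^nI(A_i;Z_i)-\Gamma(T^n)\le I(A^n;Z^n)\le I(A^n;T^n).
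\end{equation}
\end{lemma}
\begin{IEEEproof}
In both cases the contraction is at most $\tau$. Thus Lemma~\ref{lem:tensor}, applied for each value of $B^n$, gives $I(A^n;Z^n)\le I(A^n;Z^n|B^n)\le I(A^n;T^n)$.

For the lower bound, fix $i$. For $\theta\in[0,1]$, let $U_\theta$ be the output of the $\theta$-erasure channel on $A^{i-1}$, with erasures independent of everything else. Define
\begin{align*}
g(\theta)&=I(A_i;U_\theta),\\
e&=I(A_i;Z_i)-I(A^n;Z_i|Z^{i-1}).
\end{align*}
The function $g$ is non-decreasing, $g(0)=0$, and $I(T_i;T^{i-1})=\tau g(\tau)$. By the chain rule it suffices to show that
\begin{equation}\label{eq:goal}
e\le\tau g(\tau).
\end{equation}

{\em The case of bounded contraction:} Fix $b$. The channel that outputs $Z$ together with an independently $\theta$-erased copy of $A$ has contraction at most $\theta^+=\theta+(1-\theta)\eta$. Since $A^n$ and $B^n$ are independent, Lemma~\ref{lem:tensor} yields
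\begin{equation}\label{eq:past}
I(A_i;Z^{i-1},U_\theta)\le I(A_i;Z^{i-1},U_\theta|B^n)\le g(\theta^+).
\end{equation}
Therefore
\begin{align*}
I(A^n;&Z_i|Z^{i-1})\stackrel{(a)}{\ge}I(A_i;Z_i|Z^{i-1},U_\theta)\\
&=I(A_i;Z^i,U_\theta)-I(A_i;Z^{i-1},U_\theta)\\
&\stackrel{(b)}{\ge}g(\theta)+I(A_i;Z_i|U_\theta)-g(\theta^+)\\
&\stackrel{(c)}{=}g(\theta)+I(A_i;Z_i)-I(U_\theta;Z_i)-g(\theta^+)\\
&\stackrel{(d)}{\ge}I(A_i;Z_i)+(1-\eta)g(\theta)-g(\theta^+),
\end{align*}
where $(a)$ uses the Markov chain $U_\theta\to A^n\to Z^n$; $(b)$ drops $Z^{i-1}$ from the first term and applies \eqref{eq:past}; $(c)$ uses the Markov chain $U_\theta\to A_i\to Z_i$, which holds because $B_i$ is independent of $(U_\theta,A_i)$; and $(d)$ follows from $I(U_\theta;Z_i)\le I(U_\theta;Z_i|B_i)\le\eta g(\theta)$. That is,
\begin{equation}\label{eq:step}
e\le g(\theta^+)-(1-\eta)g(\theta),\quad\forall\theta\in[0,1].
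\end{equation}
If $\eta=0$ or $\tau=1$, the choice $\theta=0$ gives \eqref{eq:goal}. Otherwise $0<\eta\le\tau<1$. Let $\theta_l=1-(1-\eta)^l$, so that $\theta_l^+=\theta_{l+1}$, and let $L\ge1$ be the largest integer with $\theta_L\le\tau$. From $\theta_{L+1}=\eta+(1-\eta)\theta_L>\tau$ and \eqref{eq:quad} we get
\begin{equation*}
\theta_L>\frac{\tau-\eta}{1-\eta}\ge\frac{\eta}{\tau}.
\end{equation*}
Multiply \eqref{eq:step} at $\theta=\theta_l$ by $(1-\eta)^{L-1-l}$ and sum over $0\le l<L$. The weights add up to $\theta_L/\eta$, and the right-hand sides telescope to $g(\theta_L)$. Hence $e\le\eta g(\theta_L)/\theta_L\le\tau g(\tau)$.

{\em The case of bounded activity:} Let $S$ indicate that $Z_i$ lies in the set of Definition~\ref{def:eve}. It is independent of $(A^n,B^n,Z^{i-1})$. Given $S=0$, the output $Z_i$ is independent of $A_i$, so $I(A_i;Z_i)=\sigma I(A_i;Z_i|S=1)$. Moreover,
\begin{align*}
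I(A^n;Z_i|Z^{i-1})&\ge\sigma I(A_i;Z_i|Z^{i-1},S=1)\\
&\ge\sigma\left[I(A_i;Z_i|S=1)-I(A_i;Z^{i-1})\right].
\end{align*}
By \eqref{eq:past} with $\theta=0$ and $\eta=\sigma$, we conclude that $e\le\sigma g(\sigma)\le\tau g(\tau)$.
\end{IEEEproof}

At the legitimate receiver, the corresponding inequalities hold in the opposite direction.

\begin{lemma}\label{lem:receiver}
Let the receiver have delivery probabilities $\tau_1,\dots,\tau_K$. For an $n$-letter input, let $T_j^n$ be the output of the $\tau_j$-erasure channel on $X_j^n$. Then, for every $\cJ\subseteq\cK$,
\begin{align}
\sum_{j\in\cJ}I(&X_j^n;T_j^n)\le I(X_\cJ^n;Y^n|X_{\cJ^c}^n)\nonumber\\
&\le\sum_{i=1}^nI(X_{\cJ,i};Y_i|X_{\cJ^c,i})-\sum_{j\in\cJ}\Gamma(T_j^n).\label{eq:Y}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\cE_1,\dots,\cE_n$ be independent copies of $\cE$, and let $O_i=(\cE_i,X_{\cE_i\cap\cJ,i})$. Put $h_j=I(X_j^n;T_j^n)$. This is the entropy of the delivered symbols of transmitter $j$ given their positions. As the transmitters are independent,
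\begin{align*}
H(O^n)&=nH(\cE)+\textstyle\sum_{j\in\cJ}h_j,\\
H(O_i)&=H(\cE)+\textstyle\sum_{j\in\cJ}\tau_jH(X_{j,i}).
\end{align*}
Thus $I(X_\cJ^n;O^n)=\sum_{j\in\cJ}h_j$ and $\Gamma(O^n)=\sum_{j\in\cJ}\Gamma(T_j^n)$.

Now fix a value of $X_{\cJ^c}^n$, which leaves the law of $X_\cJ^n$ unchanged. Then $X_\cJ^n\to Y^n$ is a product channel, so
\begin{equation*}
I(X_\cJ^n;Y^n)=\textstyle\sum_iI(X_{\cJ,i};Y_i)-\Gamma(Y^n).
\end{equation*}
Its $i$-th factor is less noisy than $X_{\cJ,i}\to O_i$. By Lemma~\ref{lem:tensor}, $I(X_\cJ^n;Y^n)\ge I(X_\cJ^n;O^n)$ and $\Gamma(Y^n)\ge\Gamma(O^n)$. Averaging over the fixed value proves \eqref{eq:Y}.
\end{IEEEproof}

\section{Secrecy capacity region}\label{sec:capacity}
We now state the main result. It supplies a converse to \cite[Theorem 7]{CKV} for all $2^K-1$ rate constraints, with one common input distribution.

\begin{theorem}\label{thm:main}
Consider a $K$-transmitter DM-MAC whose legitimate receiver has delivery probabilities $\tau_1,\dots,\tau_K$. Suppose that in each input $j$ the eavesdropper has either
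\begin{enumerate}
\item contraction at most $\eta_j$, where $\eta_j(1-\eta_j)\le\tau_j(\tau_j-\eta_j)$, which holds in particular if $\eta_j\le\tau_j^2/(1+\tau_j)$; or
\item activity $\sigma_j\le\tau_j$.
\end{enumerate}
Then $\cC=\cR=\cR_0$. That is, the joint secrecy capacity region consists of the non-negative tuples with
\begin{equation*}
\sum_{j\in\cJ}R_j\le I(X_\cJ;Y|X_{\cJ^c},Q)-I(X_\cJ;Z|Q),\ \forall\cJ\subseteq\cK,
\end{equation*}
for some $p(q)\prod_jp(x_j|q)$ with at most $2^K$ values of $Q$.
\end{theorem}
\begin{IEEEproof}
Since $\cR_0\subseteq\cR\subseteq\cC$, it remains to show $\cC\subseteq\cR_0$.

{\em Analysis of the eavesdropper:} Fix an $n$-letter input $P$ and a set $\cJ$. For $j\in\cJ$, let $\cL_j=\cJ\cap[1:j-1]$. Apply Lemma~\ref{lem:key} with $A=X_j$, with $B=X_{\cK\setminus\{j\}}$, and with the output $(Z,X_{\cL_j})$. Appending a function of $B$ to the output preserves both the contraction and the activity in $A$, so the lemma applies. By independence and the chain rule,
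\begin{equation*}
I(X_\cJ^n;Z^n)=\textstyle\sum_{j\in\cJ}I(X_j^n;Z^n,X_{\cL_j}^n),
\end{equation*}
and the same identity holds at each single time. Summing \eqref{eq:key} over $j\in\cJ$ therefore gives
\begin{align}
\sum_{i=1}^nI(X_{\cJ,i};Z_i)-\sum_{j\in\cJ}\Gamma(T_j^n)&\le I(X_\cJ^n;Z^n)\nonumber\\
&\le\sum_{j\in\cJ}I(X_j^n;T_j^n).\label{eq:Z}
\end{align}

{\em Single-letterization:} When \eqref{eq:Z} is subtracted from \eqref{eq:Y}, the terms involving $T_j^n$ cancel. Hence, for every $n$-letter input,
\begin{equation}\label{eq:subadd}
0\le f_\cJ(P)\le\sum_{i=1}^nf_\cJ(P_i).
\end{equation}

{\em Analysis of a code:} Take a sequence of codes achieving $(R_1,\dots,R_K)$, and let $P$ be the law of the inputs at block length $n$. Both $P$ and its conditional version $P^m$ given $M_\cJ=m$ are $n$-letter inputs. We have
\begin{align*}
n\sum_{j\in\cJ}R_j&\stackrel{(a)}{\le}I(M_\cJ;Y^n|X_{\cJ^c}^n)-I(M_\cJ;Z^n)+o(n)\\
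&\stackrel{(b)}{=}f_\cJ(P)-\E\left[f_\cJ(P^{M_\cJ})\right]+o(n)\\
&\stackrel{(c)}{\le}\sum_{i=1}^nf_\cJ(P_i)+o(n),
\end{align*}
where $(a)$ follows from Fano's inequality, the independence of $M_\cJ$ and $X_{\cJ^c}^n$, and the secrecy constraint; $(b)$ from the Markov chain $M_\cJ\to X_\cJ^n\to(X_{\cJ^c}^n,Y^n,Z^n)$; and $(c)$ from the two sides of \eqref{eq:subadd}.

Let $Q$ be uniform on $[1:n]$, with input $P_i$ when $Q=i$. This choice does not depend on $\cJ$, and the tuple meets all its constraints up to $o(1)$. The possible vectors of right-hand sides form a compact set, so the tuple lies in $\cR_0$. As $\cR_0$ is closed, $\cC\subseteq\cR_0$.
\end{IEEEproof}

For instance, let $K$ binary transmitters use independent links of erasure probability $0.1$. Let the eavesdropper observe an arbitrary Boolean function of the inputs through a BSC of crossover probability $0.1$. We may take $\tau_j=0.9$ and $\eta_j=0.64$, and condition 1) reads $0.2304\le0.234$. Theorem~\ref{thm:main} thus gives the capacity region for every $K$ and every function. The receiver need not be less noisy than the eavesdropper here. If the function is the parity $U$, the inputs are uniform and $K\ge7$, then $I(U;Y)=0.9^K$ bits, whereas $I(U;Z)>0.53$ bits.

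The region of Theorem~\ref{thm:main} is also the capacity region under strong secrecy, i.e., $I(M_\cK;Z^n)\to0$. Indeed, \cite[Lemma 2]{XWC} achieves with strong secrecy the convex hull of the polytopes $\{R\ge0:\sum_{j\in\cJ}R_j\le f_\cJ(p),\forall\cJ\}$. Under our hypotheses, for $j\notin\cJ$,
\begin{equation*}
f_{\cJ\cup\{j\}}(p)-f_\cJ(p)\ge I(X_j;Y)-I(X_j;Z|X_\cJ)\ge0,
\end{equation*}
since $\tau_jH(X_j)$ lies between the two mutual informations. These polytopes are therefore polymatroids. Their corner points are linear in $(f_\cJ)_\cJ$, so their convex hull is $\cR_0$.

\section{Larger achievable rates}\label{sec:larger}
In this section, we show that $\cR$ can be enlarged once the hypotheses of Theorem~\ref{thm:main} are relaxed. We compare $\cR$ with its two-letter extension, as Nair, Xia and Yazdanpanah \cite{NXY} did for the Han--Kobayashi region.

All inputs take values in $\{\pm1\}$, and $m_j=\E X_j$. Let
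\begin{equation*}
\phi(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)},
\end{equation*}
so that $H(X_j)=\ln2-\phi(m_j)$ and $\phi''(t)=1/(1-t^2)$. Starting from a $1$-letter input $p$ of full support, transmitter $j$ can give two consecutive symbols a small covariance $\epsilon$ by using the law $p_j(a)p_j(a')+\epsilon aa'/4$. For the resulting $2$-letter input $P$, expanding the entropies gives
\begin{align}
f_\cJ(P)-2f_\cJ(p)={}&I(Z_1;Z_2)-I(Z_1;Z_2|X_\cJ^2)\nonumber\\
&-I(Y_1;Y_2|X_{\cJ^c}^2).\label{eq:two}
\end{align}

\begin{theorem}\label{thm:sharp}
Let $0<\tau\le1/2$ and $2\tau^2/(1+\tau^2)<\eta\le1$. There is a $2$-transmitter binary-input DM-MAC with delivery probabilities $\tau_1=\tau_2=\tau$, whose eavesdropper has contraction at most $\eta$ in each input, such that
\begin{equation*}
\max_{\cC}R_1>\max_{\cR}R_1.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
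{\em The channel:} At $\alpha^2=2\tau^2/(1+\tau^2)$ we have $\alpha^2\le4\tau/5\le2/5$, and so
\begin{equation*}
2\phi(\alpha)\le\alpha^2\left(1+\frac{\alpha^2}{6(1-\alpha^2)}\right)\le\frac{8\tau}9.
\end{equation*}
We can thus choose $\alpha,\beta>0$ with
\begin{equation*}
\alpha^2>\frac{2\tau^2}{1+\tau^2},\quad2\phi(\alpha)<\tau,\quad(\alpha+\beta)^2<\min\{\eta,\tau\}.
\end{equation*}
Let $Y$ be the output of the $\tau$-erasure channel on the pair $(X_1,X_2)$. Let $Z\in\{\pm1\}$ have conditional mean $\alpha X_1+\beta X_2$. It can be generated by selecting $X_1$ or $X_2$ with odds $\alpha:\beta$ and applying a BSC. Hence $(X_1,X_2)\to Z$ has contraction at most $(\alpha+\beta)^2$. In particular $f_\cJ(p)\ge0$ for all $p$, and $\cR=\cR_0$ by Lemma~\ref{lem:region}.

{\em The single-letter optimum:} By Lemma~\ref{lem:jensen} and $m_1^2\le2\phi(m_1)$,
\begin{equation*}
I(X_1;Z)\ge(1-m_1^2)\phi(\alpha)\ge\phi(\alpha)-\tau\phi(m_1).
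\end{equation*}
Since $I(X_1;Y|X_2)=\tau[\ln2-\phi(m_1)]$, every point of $\cR$ satisfies
\begin{equation*}
R_1\le\tau\ln2-\phi(\alpha)=f_{\{1\}}(p),
\end{equation*}
where $p$ now denotes the uniform input.

{\em The two-letter gain:} Give the two transmitters covariances $\epsilon$ and $d/\beta^2$, respectively. The outputs $Z_1,Z_2$ have zero means and covariance $\alpha^2\epsilon+d$. Given $X_1^2$, they have means $\pm\alpha$ and covariance $d$. Also, $I(Y_1;Y_2|X_2^2)=\tau^2\phi(\epsilon)$. By Lemma~\ref{lem:pair}, the gain \eqref{eq:two} for $\cJ=\{1\}$ is
\begin{equation*}
\frac12\left[(\alpha^2\epsilon+d)^2-\frac{d^2}{(1-\alpha^2)^2}-\tau^2\epsilon^2\right]+O(|\epsilon|^3+|d|^3).
\end{equation*}
Take $\epsilon=s\alpha^2/\tau^2$ and $d=s(1-\alpha^2)^2$. The gain becomes
\begin{equation*}
\tfrac12s^2\rho(\rho-1)+O(|s|^3),\quad\rho=\alpha^4/\tau^2+(1-\alpha^2)^2.
\end{equation*}
The inequality $\rho>1$ is equivalent to $\alpha^2>2\tau^2/(1+\tau^2)$, so the gain is positive for small $s>0$. Finally, $r_j(p)\ge[\tau-(\alpha+\beta)^2]\ln2>0$ for $j=1,2$. By continuity $r_j(P)>0$ for small $s$, and Lemma~\ref{lem:region} achieves $R_1=f_{\{1\}}(P)/2$.
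\end{IEEEproof}

Thus, for equal delivery probabilities $\tau\le1/2$, the largest contraction that guarantees $\cC=\cR$ lies between $\tau^2/(1+\tau)$ and $2\tau^2/(1+\tau^2)$. The ratio of these bounds is at most $1+\sqrt2$ and tends to $2$ as $\tau\to0$.

We turn to the assumption on the receiver. A binary-input channel $N$ is \emph{symmetric} if some involution of its outputs exchanges $N(\cdot|1)$ and $N(\cdot|-1)$.

\begin{theorem}\label{thm:iff}
Let $K\ge3$, and let the receiver observe each $X_j$ through an independent copy of a binary-input symmetric channel $N$ of positive capacity. The following are equivalent:
\begin{enumerate}
\item There is $\eta>0$ such that $\cC=\cR$ for every eavesdropper with contraction at most $\eta$ in each input.
\item Some output of $N$ has positive probability under exactly one input.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Under 2), symmetry shows that $N$ can be degraded to a $\tau$-erasure channel with $\tau>0$, and Theorem~\ref{thm:main} gives 1).

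Suppose that 2) fails. After deleting unused outputs, all entries of $N$ are positive. Let $c(m)$ be the mutual information across $N$ for input mean $m$, let $q_m$ be the output law, and let $v=[N(\cdot|1)-N(\cdot|-1)]/2$. The function $c$ is even and smooth on $[-1,1]$, and
\begin{equation*}
\lambda(m)=-c''(m)=\textstyle\sum_yv(y)^2/q_m(y)
\end{equation*}
is bounded above and bounded away from zero.

{\em The channel:} Let $Z=(S,G)$, where $S$ is uniform on $\{1,2\}$ and independent of the inputs. The variable $G\in\{\pm1\}$ has conditional mean
\begin{equation*}
\alpha X_1(2+X_2)\ \text{ if }S=1,\qquad\alpha(X_2+2X_3)\ \text{ if }S=2.
\end{equation*}
These means are at most $3\alpha$ in absolute value, so comparison with a BSC bounds the contraction by $9\alpha^2$. We show that $\cC\ne\cR$ whenever $0<\alpha\le1/6$ is so small that
\begin{equation}\label{eq:small}
\frac{9\alpha^2}{1-9\alpha^2}<\min_m\lambda(m),\qquad2\phi(3\alpha)<c(0).
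\end{equation}

Let $j\notin\cL$. Given $S$ and $X_\cL$, the conditional mean of $G$ given $X_j$ has the form $u+u'X_j$ with $|u|+|u'|\le3\alpha$. The corresponding mutual information has second derivative $-u'^2\phi''(u+u'm_j)$ in $m_j$. By \eqref{eq:small}, the function
\begin{equation}\label{eq:concave}
m_j\mapsto c(m_j)-I(X_j;Z|X_\cL)
\end{equation}
is therefore strictly concave. It vanishes at $\pm1$ and is positive in between. Each $r_j$ has the form \eqref{eq:concave}, and each $f_\cJ$ is a sum of such terms. Thus $\cR=\cR_0$, and for $0\le w\le1$ every point of $\cR$ satisfies $R_1+wR_2\le\max_pF_w(p)$, where
\begin{equation*}
F_w=(1-w)f_{\{1\}}+wf_{\{1,2\}}=r_1+wr_2.
\end{equation*}

{\em The single-letter optimum:} The term $r_2$ depends only on $(m_2,m_3)$, while $r_1$ is even and strictly concave in $m_1$. Hence $m_1=0$ at every maximizer, and we may take $m_j=0$ for $j>3$. With $\pi=\Pr\{X_2=1\}$, we then have
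\begin{align*}
F_w&=c(0)-\tfrac12\phi(\alpha)+wr_2(\pi,m_3)-\ell(\pi),\\
\ell(\pi)&=\tfrac12\left[\phi(\alpha+2\alpha\pi)-\phi(\alpha)\right].
\end{align*}
Here $\ell$ is convex, $\ell(0)=0$ and $\ell(\pi)\ge\alpha^2\pi$.

Let $\psi(w)=\max_{\pi,m_3}[wr_2-\ell]$. This function is non-negative, continuous and non-decreasing. Since $r_2\le c(2\pi-1)=O(\pi)$, it vanishes for small $w>0$. Taking $\pi=1/2$ and using \eqref{eq:small} shows that $\psi(1)>0$. So the largest zero $w^*$ of $\psi$ lies in $(0,1)$.

For each $m_3$, the function $w^*r_2-\ell$ is strictly concave in $\pi$, is non-positive, and vanishes at $\pi=0$. It is therefore negative for $\pi>0$. For each $w>w^*$ choose a maximizer $p_w$. It has $\pi>0$ because $\psi(w)>0$. Every limit point of $p_w$ as $w\downarrow w^*$ is a maximizer at $w^*$, so
\begin{equation}\label{eq:rare}
\pi\to0\quad\text{as }w\downarrow w^*.
\end{equation}
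The mean $m_3$ enters $F_w$ only through $-\frac w2I(X_2;G|S=2)$. When $0<\pi<1$, Lemma~\ref{lem:jensen} with $u=2\alpha m_3$ gives $|m_3|\le1/2$. Thus $p_w$ has full support for $w$ close to $w^*$.

{\em The two-letter gain:} Starting from $p_w$, give transmitter 2 covariance $\epsilon$ and transmitter 3 covariance $d/4$. The other transmitters remain memoryless. Let $Y_1',Y_2'$ be the two outputs of link 2. By \eqref{eq:two}, the gain $\Delta=F_w(P)-2F_w(p_w)$ equals
\begin{align*}
&I(Z_1;Z_2)-(1-w)I(Z_1;Z_2|X_1^2)\\
&\quad-wI(Z_1;Z_2|X_1^2,X_2^2)-wI(Y_1';Y_2').
\end{align*}
Lemma~\ref{lem:pair} gives $I(Y_1';Y_2')\le\lambda(m_2)^2\epsilon^2$. Each of the other three mutual informations is the average, over the four values of $(S_1,S_2)$, of the same quantity for $(G_1,G_2)$.
\begin{itemize}
\item Let $(S_1,S_2)\ne(2,2)$. Then $G_1$ and $G_2$ are independent given $(X_1^2,X_2^2)$. Given $X_1^2$ alone, their covariance is $\pm\alpha^2\epsilon$ and their means lie in $[-1/2,1/2]$, so their mutual information is at most $2\alpha^4\epsilon^2$.
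\item Let $(S_1,S_2)=(2,2)$. Then $X_1^2$ plays no role, and the contribution to $\Delta$ is $\frac w4[I(G_1;G_2)-I(G_1;G_2|X_2^2)]$. The covariance is $\alpha^2(\epsilon+d)$ in the first term and $\alpha^2d$ in the second.
\end{itemize}
Put $\kappa=\phi''(\alpha m_2+2\alpha m_3)$ and $\bar\kappa=\E\phi''(\alpha X_2+2\alpha m_3)$. By Lemma~\ref{lem:pair},
\begin{equation*}
\Delta\ge\frac{w\alpha^4}8\left[\kappa^2(\epsilon+d)^2-\bar\kappa^2d^2\right]-C\epsilon^2-O(|\epsilon|^3+|d|^3),
\end{equation*}
where $C=2\alpha^4+\max_m\lambda(m)^2$ does not depend on $w$. Set $\epsilon=td$ with $t=w^*\alpha^4/(8C)$. Using $\kappa\ge1$ and $w^*<w\le1$, we obtain
\begin{equation*}
\Delta\ge d^2\left[Ct^2-\frac{\alpha^4}8\left|\bar\kappa^2-\kappa^2\right|\right]-O(|d|^3).
\end{equation*}
By \eqref{eq:rare}, $\bar\kappa-\kappa\to0$ as $w\downarrow w^*$. Fix $w$ so close to $w^*$ that the bracket is positive and $p_w$ has full support. Then all $r_j(p_w)$ are positive. For sufficiently small $d>0$, the input $P$ is well defined, all $r_j(P)$ are positive, and $\Delta>0$. Lemma~\ref{lem:region} now gives a point of $\cC$ with $R_1+wR_2>\max_pF_w(p)$, which lies outside $\cR$. As $\alpha$ can be arbitrarily small, 1) fails.
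\end{IEEEproof}

\appendices

\section{Two formulas for mutual information}\label{app:binary}

\begin{lemma}\label{lem:jensen}
Let $A,G\in\{\pm1\}$ satisfy $\E A=m$ and $\E[G|A]=u+\alpha A$, where $\alpha>0$ and $|u|+\alpha<1$. Then
\begin{equation*}
I(A;G)\ge(1-m^2)\phi(\alpha).
\end{equation*}
If $|m|<1$, then $I(A;G)$ is strictly increasing in $u$ for $u\ge\alpha$ and strictly decreasing for $u\le-\alpha$.
\end{lemma}
\begin{IEEEproof}
We may assume $|m|<1$. With $h(s)=\phi(u+\alpha s)$,
\begin{equation*}
I(A;G)=\tfrac{1+m}2h(1)+\tfrac{1-m}2h(-1)-h(m).
\end{equation*}
This is $1-m^2$ times the second divided difference of $h$ at $1,-1,m$. Let $(D_1,D_2,D_3)$ be uniform on the probability simplex. The Hermite--Genocchi formula expresses that divided difference as $\frac12\E h''(D_1-D_2+mD_3)$. Hence
\begin{equation}\label{eq:HG}
I(A;G)=\tfrac12\alpha^2(1-m^2)\,\E\phi''(\xi+\zeta),
\end{equation}
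where $\xi=\alpha(D_1-D_2)$ and $\zeta=u+\alpha mD_3$. Given $D_3$, the variable $\xi$ is symmetric. Since $\phi''$ is even and convex,
\begin{equation*}
\E\phi''(\xi+\zeta)=\tfrac12\E\left[\phi''(\xi+\zeta)+\phi''(\xi-\zeta)\right]\ge\E\phi''(\xi).
\end{equation*}
By \eqref{eq:HG} at $m=u=0$, the last expectation is $2\phi(\alpha)/\alpha^2$, which proves the bound. The monotonicity also follows from \eqref{eq:HG}, because $|\xi+\zeta-u|\le\alpha$ and $\phi''(t)$ is strictly increasing in $|t|$.
\end{IEEEproof}

\begin{lemma}\label{lem:pair}
Let $(O_1,O_2)$ have law $q_1(o)q_2(o')+\epsilon v_1(o)v_2(o')$, where each $q_k$ is a positive probability vector and each $v_k$ sums to zero. Put $\lambda_k=\sum_ov_k(o)^2/q_k(o)$. Then $I(O_1;O_2)\le\lambda_1\lambda_2\epsilon^2$ and
\begin{equation*}
I(O_1;O_2)=\tfrac12\lambda_1\lambda_2\epsilon^2+O(|\epsilon|^3).
\end{equation*}
For $\{\pm1\}$-valued variables with means $u_1,u_2\in(-1,1)$ and covariance $\epsilon$, these statements hold with $\lambda_k=\phi''(u_k)$.
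\end{lemma}
\begin{IEEEproof}
The marginals are $q_1$ and $q_2$. Under their product, the likelihood ratio is $1+\epsilon W$ with $W=v_1v_2/(q_1q_2)$, and we have $\E W=0$ and $\E W^2=\lambda_1\lambda_2$. The mutual information is $\E[(1+\epsilon W)\ln(1+\epsilon W)]$. The two claims follow from $\ln(1+x)\le x$ and from $(1+x)\ln(1+x)=x+x^2/2+O(|x|^3)$. In the binary case $q_k(o)=(1+ou_k)/2$ and $v_k(o)=o/2$, so $\lambda_k=1/(1-u_k^2)$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Ahlswede} R. Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Inf. Theory}, 1971.
\bibitem{Liao} H. Liao, ``Multiple access channels,'' Ph.D. dissertation, University of Hawaii, 1972.
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 3, 1978.
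\bibitem{TY} E. Tekin and A. Yener, ``The Gaussian multiple access wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 12, 2008.
\bibitem{EU} E. Ekrem and S. Ulukus, ``On the secrecy of multiple access wiretap channel,'' in \emph{Proc. Allerton Conf.}, 2008.
\bibitem{Dai} B. Dai, A. J. H. Vinck, Z. Zhuang, and Y. Luo, ``Information-theoretical security for several models of multiple-access channel,'' arXiv:1208.1697.
\bibitem{YA} M. H. Yassaee and M. R. Aref, ``Multiple access wiretap channels with strong secrecy,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.
\bibitem{WB} M. Wiese and H. Boche, ``Strong secrecy for multiple access channels,'' arXiv:1209.4557.
\bibitem{NY} M. Nafea and A. Yener, ``Generalizing multiple access wiretap and wiretap II channel models: Achievable rates and cost of strong secrecy,'' arXiv:1802.02131.
\bibitem{CKV} Y. Chen, O. O. Koyluoglu, and A. J. H. Vinck, ``Joint secrecy over the $K$-transmitter multiple access channel,'' arXiv:1701.06187.
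\bibitem{HC} M. Hayashi and Y. Chen, ``Secrecy and error exponents of $k$-transmitter multiple access wire-tap channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.
\bibitem{XWC} H. Xu, K.-K. Wong, and G. Caire, ``A new achievable region of the $K$-user MAC wiretap channel with confidential and open messages under strong secrecy,'' arXiv:2407.02442.
\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' arXiv:1508.06025.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, no. 6, 1976.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
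\bibitem{NXY} C. Nair, L. Xia, and M. Yazdanpanah, ``Sub-optimality of Han--Kobayashi achievable region for interference channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.
\end{thebibliography}

\end{document}
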